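\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Horse Race inside an Ergodic Stock Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Portfolio regret equals information divergence in Kelly's horse race,
but not on a general stock market. We determine how large a horse race
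can be manufactured from the stocks by trading. Consider a stationary
ergodic market with finitely many assets and no short sales. Let
$\Gamma$ be the mean information divergence between the evening and
morning weights of a log-optimal portfolio, maximized if this portfolio
is not unique. An i.i.d.\ sequence of races, one starting each day, can
be made a stationary function of the prices with all bets exactly
replicable if and only if the entropy of a race is at most $\Gamma$.
Bets are paid in units of the log-optimal portfolio and are settled in
the limit of infinite time. For opinions about these races, regret
equals information divergence. If $\Gamma>0$, then at entropy $\Gamma$,
and only there, the races can be chosen so that the assets held by the
log-optimal portfolio are in turn bets on a partition of the outcomes.
The theorem contains Sinai's factor theorem for finite alphabets, and it
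gives stationary feedback codes with error probability zero for i.i.d.\
sources whose entropy equals the capacity of a discrete memoryless
channel.
\end{abstract}

\section{INTRODUCTION}

In the horse race of Kelly \cite{Kelly}, the cost of betting according
to a wrong distribution is an information divergence. On a general stock
market only an inequality survives \cite{BarronCover}. Harremo\"es
\cite{H2016,H2017} explained this by a sufficiency condition and showed
that, apart from dominated assets, regret is proportional to information
divergence only if the assets are those of a horse race. He also pointed
out that in source coding sufficiency is recovered by using long blocks,
and he described real assets as portfolios of ideal gambling assets that
need not be for sale. These observations suggest a question. Can the
gambling assets be manufactured from the real ones by trading over many
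days, and if so, how many of them?

We answer this for every stationary ergodic market with finitely many
assets and no short sales. During a day the price changes move the
weights of the log-optimal portfolio from $b$ to $\hat b$. Let $\Gamma$
be the mean of $D(\hat b\Vert b)$, maximized over $b$ in case of
non-uniqueness. Theorem~\ref{thm:main} says that one can start a new
independent race every day, with winning probabilities $p$, with winners
that are a stationary function of the prices, and with every bet
replicated by trading, if and only if $H(p)\le\Gamma$. Equality is
allowed, and it is the most interesting case. If $H(p)=\Gamma>0$, the
bets are trading strategies in the stocks, and the stocks held by the
log-optimal portfolio are bets on a partition of the outcomes. This part
of the market then \emph{is} a market for bets on horse races in
progress. The bets are paid in units of the log-optimal portfolio, and
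they are settled only in the limit. Settlement in finite time is
impossible when all price relatives are positive.

In finance it is classical that a few assets span many states if the
market is complete in each period \cite{Kreps}. We assume no
completeness, and the price relatives may have a continuous
distribution. Erkip and Cover \cite{ErkipCover} found the best gain in
growth rate from side information of a given rate. Exact information
identities have been developed further for horse races that are given in
advance \cite{PKW,ARO}. Here the race is what has to be constructed.

In information theory the closest idea is posterior matching
\cite{Horstein,SF}. Our funds correspond to messages, their capitals to
posterior probabilities, and the assets to channel inputs. Stationary
codes with error probability zero are known without feedback when the
entropy is strictly below capacity \cite{GOD,Kieffer}.
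Corollary~\ref{cor:channel} shows that with feedback an i.i.d.\ source
can be sent in this way over a discrete memoryless channel at capacity
itself.

In ergodic theory Sinai's theorem \cite{Sinai} provides i.i.d.\ factors
of any entropy up to that of the system. For finite alphabets it is the
special case of our theorem where the market is already a horse race. We
borrow the method of improving a joining again and again on Rokhlin
towers \cite{OW,BKS}. The new difficulty is that every step has to be
financed by trading in the given assets.

The last theorem of the paper treats finite markets with consistent
prices and no probability model. There the optimal rate of approximate
races is a minimum of channel capacities, as for arbitrarily varying
channels with feedback \cite{Ahlswede}. The idea of driving a martingale
to a vertex of a simplex against an adversary has been used for
randomness extraction \cite{BEG,BBEG}.

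\section{OPTIMIZATION}

Let $X_t=(X_{t,1},\dots,X_{t,k})$, $t\in\mathbb{Z}$, be the price
relatives of $k$ assets. Each $X_t$ is non-negative and not the zero
vector. We work on the sequence space with the shift $T$, so that
$X_t\circ T=X_{t+1}$. Until Section~\ref{sec:free} the distribution $P$
is stationary and ergodic. Let $\F_t$ be the completed $\sigma$-algebra
generated by $X_s$, $s\le t$. Logarithms are natural, and relations
between random variables hold almost surely.

A \emph{portfolio} for day $t$ is an $\F_{t-1}$-measurable probability
vector in $\mathbb{R}^k$. A portfolio $b$ is \emph{log-optimal} if
$\ip{b}{X_t}>0$ and
\begin{equation}
E\left[\left.\frac{X_{t,i}}{\ip{b}{X_t}}\,\right|\F_{t-1}\right]\le1,
\qquad i=1,\dots,k.\label{eq:KT}
\end{equation}
These are the Kuhn--Tucker conditions for maximal growth. For every
distribution of the prices a log-optimal portfolio exists, and
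$\ip{b}{X_t}$ does not depend on which one is chosen \cite{AlgoetCover}.
No moment condition is needed, since (\ref{eq:KT}) is unchanged if $X_t$
is normalized to have sum 1. Put
\[
r_t=\frac{X_t}{\ip{b}{X_t}}.
\]
The log-optimal portfolios are those with $\ip{b}{r_t}=1$. For such a
portfolio the weights in the evening are $\hat b_i=b_ir_{t,i}$. Equality
must hold in (\ref{eq:KT}) wherever $b_i>0$, so
\begin{equation}
E[\hat b\mid\F_{t-1}]=b.\label{eq:fair}
\end{equation}

\begin{defn}
With $\varphi(y)=y\log y$, the \emph{gambling rate} of the market is
\[
\Gamma=\sup_b E\big[D(\hat b\Vert b)\big]
=\sup_b E\sum_i b_i\,\varphi(r_{0,i}),
\]
where $b$ runs over the log-optimal portfolios for day 0.
\end{defn}

\begin{prop}
We have $0\le\Gamma\le\log k$, and the supremum is attained.
\end{prop}
\begin{IEEEproof}
Since $r_{0,i}\le1/b_i$, Equation (\ref{eq:fair}) gives
$E[D(\hat b\Vert b)]\le E[H(b)]\le\log k$. In the same way, for
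$K\ge e$,
\[
0\le E\big[b_i\varphi(r_{0,i})\ind\{r_{0,i}>K\}\big]\le\frac{\log K}{K},
\]
because $r_{0,i}>K$ implies $b_i<1/K$. Hence the functional is a uniform
limit of weak* continuous functionals on the set of log-optimal
portfolios. This set is weak* compact in $L^\infty(\F_{-1})^k$ because
$r_0$ is integrable.
\end{IEEEproof}

We fix a maximizer $b_0$, put $b_t=b_0\circ T^t$, and call this strategy
the \emph{benchmark}. We write $\gamma_t=D(\hat b_t\Vert b_t)$, so that
$E[\gamma_t]=\Gamma$. Capital will be measured in units of the
benchmark. In these units a portfolio $c$ multiplies the capital by
$\ip{c}{r_t}$.

\begin{example}\label{ex:kelly}
In Kelly's race only the winner $Y_t$ has a positive price relative.
Then $b_{t,i}=P(Y_t=i\mid\F_{t-1})$ and $\gamma_t=-\log b_{t,Y_t}$. With
fixed odds, $\Gamma$ is the entropy rate of $(Y_t)$.
\end{example}

\begin{example}\label{ex:double}
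Take a safe asset and a stock that is doubled or halved according to
independent fair coin flips. Then $b_t=(\frac12,\frac12)$, and
$\hat b_t$ is $(\frac13,\frac23)$ or $(\frac23,\frac13)$. Hence
$\Gamma=\log2-H(\frac13,\frac23)$, which is about $0.082$ bits per day.
\end{example}

Let $P'$ and $P''$ have densities with respect to $P$ that are bounded
and bounded away from zero, and let $b'$ and $b''$ be log-optimal for
them on day $t$. The \emph{regret} on that day is
\[
R_t(P',P'')=E_{P'}\left[\log\frac{\ip{b'}{X_t}}{\ip{b''}{X_t}}\right].
\]
We compare it with the information divergence revealed on the same day,
\begin{multline*}
D_t(P'\Vert P'')=D(P'|_{\F_t}\Vert P''|_{\F_t})\\
-D(P'|_{\F_{t-1}}\Vert P''|_{\F_{t-1}}).
\end{multline*}

\section{SUFFICIENCY}

Let $M$ be a measurable function of the whole price sequence with
finitely many values, and put $\pi_t(m)=P(M=m\mid\F_t)$.

\begin{defn}
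The statistic $M$ is \emph{replicable} if for every value $m$ and every
day $t$ there is a portfolio $c_t^m$ with
\begin{equation}
\pi_t(m)=\pi_{t-1}(m)\,\ip{c_t^m}{r_t}.\label{eq:rep}
\end{equation}
\end{defn}

A fund that starts with capital $\pi_0(m)$ and uses these portfolios has
a capital that tends to 1 if $M=m$ and to 0 otherwise. It is therefore a
gambling asset with fair odds.

Let $\mathcal{P}_M$ consist of the distributions whose density with
respect to $P$ is a strictly positive function of $M$. The statistic $M$
is sufficient for this family.

\begin{prop}\label{prop:equiv}
The statistic $M$ is replicable if and only if
$R_t(P',P'')=D_t(P'\Vert P'')$ for all $t$ and all
$P',P''\in\mathcal{P}_M$.
\end{prop}
\begin{IEEEproof}
Let $P'\in\mathcal{P}_M$ have density $f$ and put $f_t=E[f\mid\F_t]$.
If $M$ is replicable, then $f_t/f_{t-1}=\ip{c}{r_t}$ for a mixture $c$
of the $c_t^m$. By Bayes' formula
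\[
E_{P'}\left[\left.\frac{r_{t,i}}{\ip{c}{r_t}}\,\right|\F_{t-1}\right]
=E[r_{t,i}\mid\F_{t-1}]\le1,
\]
so $c$ is log-optimal for $P'$. The same applies to $P''$, and
substitution gives $R_t=D_t$.

Conversely, assume $R_t(P',P)=D_t(P'\Vert P)$. Let $c$ be log-optimal
for $P'$ and put $Y=\ip{c}{r_t}f_{t-1}/f_t$. Then $E_{P'}[Y]\le1$ by
(\ref{eq:KT}), and $E_{P'}[\log Y]=0$. Hence $Y=1$. With $f$
proportional to $\ind\{M=m\}+\eps$ we obtain portfolios $c^\eps$ with
\[
\pi_t(m)+\eps=(\pi_{t-1}(m)+\eps)\ip{c^\eps}{r_t}.
\]
Any weak* limit point of $c^\eps$ for $\eps\to0$ satisfies
(\ref{eq:rep}).
\end{IEEEproof}

\begin{defn}\label{def:race}
Let $p$ be a strictly positive probability vector on a finite set $\UU$.
A \emph{race} with distribution $p$ is a sequence $U_t=U_0\circ T^t$ of
$\UU$-valued measurable functions of the prices such that $U_t$ has
distribution $p$ and is independent of $(X_s,U_s)_{s<t}$.

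The race is \emph{replicable} if every block $U_s^t=(U_s,\dots,U_t)$ is
replicable.

The race \emph{represents the benchmark} if there are random variables
$A_t$ with values in $\{1,\dots,k\}$, measurable with respect to
$\F_{t-1}\vee\sigma(U)$, such that
\begin{equation}
P(A_t=i\mid\F_t)=\hat b_{t,i}.\label{eq:represent}
\end{equation}
\end{defn}

Thus race number $t$ starts on day $t$ at the fixed odds $1/p$, and
nothing that happened earlier helps to predict it. To read
(\ref{eq:represent}), fix the past prices. Then $A_t$ partitions the
possible sequences of winners into $k$ sets. By (\ref{eq:fair}) a bet on
set number $i$ is worth $b_{t,i}$ in the morning, and it is worth
$b_{t,i}r_{t,i}$ in the evening. If $b_{t,i}>0$, holding this bet for
the day is the same as holding asset $i$.

\begin{prop}\label{prop:converse}
Let $U_t=U_0\circ T^t$ take finitely many values.
\begin{enumerate}
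\item If all blocks are replicable, then
\[
\limsup_{n\to\infty}\tfrac1nH(U_1^n\mid\F_0)\le\Gamma.
\]
In particular a replicable race has $H(p)\le\Gamma$.
\item Every race satisfies $I(U;X_0\mid\F_{-1})=H(p)$. If it represents
the benchmark, then $H(p)\ge\Gamma$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Since $H(U_0\mid\F_j)\to0$ for $j\to\infty$, we have
$H(U_1^n\mid\F_n)\le\sum_{j=0}^{n-1}H(U_0\mid\F_j)=o(n)$. Therefore
\begin{equation}
H(U_1^n\mid\F_0)=\sum_{t=1}^nI(U_1^n;X_t\mid\F_{t-1})+o(n).
\label{eq:chain}
\end{equation}
Let $M=U_1^n$ be replicable and put $\bar b=\sum_m\pi_{t-1}(m)c_t^m$.
Summing (\ref{eq:rep}) gives $\ip{\bar b}{r_t}=1$, so $\bar b$ is
log-optimal. By convexity of $\varphi$,
\begin{align*}
I(M;X_t\mid\F_{t-1})&=E\sum_m\pi_{t-1}(m)\,\varphi(\ip{c_t^m}{r_t})\\
&\le E\sum_i\bar b_i\,\varphi(r_{t,i})\le\Gamma.
\end{align*}
This proves the first part.

For a race the left side of (\ref{eq:chain}) is $nH(p)$. The winners
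after day $t$ are independent of $(X_s,U_s)_{s\le t}$. Hence term number
$t$ equals $I(U_{1-t}^0;X_0\mid\F_{-1})$, which increases to
$I(U;X_0\mid\F_{-1})$. The limit must be $H(p)$. Under
(\ref{eq:represent}), data processing gives
$\Gamma=I(A_0;X_0\mid\F_{-1})\le H(p)$.
\end{IEEEproof}

\section{Splitting a portfolio}

We shall divide the benchmark among finitely many \emph{funds}. Fund $u$
has capital $\pi_t(u)$ after day $t$, and every morning the holdings of
the funds add up to $b_t$. Then $\pi_t$ is a probability vector, and by
(\ref{eq:fair}) it is a martingale. For $0<\alpha<1$ we measure how
widely the money is spread by
\[
\Phi_t=\sum_u\pi_t(u)^\alpha.
\]
The first lemma controls $\Phi_t$ on every price path. Its proof is a
rounding argument of the type used in \cite{BeckFiala}.

\begin{lem}\label{lem:split}
Let finitely many funds have capitals $w_u\ge0$ and let $c$ be a
probability vector in $\mathbb{R}^k$. There are probability vectors
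$c^u$, depending measurably on $(w,c)$, with
$\sum_uw_uc^u=(\sum_uw_u)\,c$ and the following property. If
$r\in[0,\infty)^k$ and $w_u\ip{c^u}{r}\le1$ for all $u$, then
\begin{equation}
\sum_u\big(w_u\ip{c^u}{r}\big)^\alpha
\le\Big(\sum_uw_u^\alpha\Big)\sum_ic_ir_i^\alpha+2k.\label{eq:split}
\end{equation}
\end{lem}
\begin{IEEEproof}
Consider the polytope of families of probability vectors that satisfy
the $2k$ equations
\[
\sum_uw_u(c^u-c)=0,\qquad\sum_uw_u^\alpha(c^u-c)=0.
\]
It contains the family $c^u=c$. Its lexicographically smallest point is
an extreme point and depends measurably on the data. If $c^u$ is not a
basis vector, it can be moved a little in both directions along some
vector $e_i-e_j$. If this happened for more than $2k$ funds, a non-zero
combination of these moves would preserve the equations, contradicting
extremality. The at most $2k$ exceptional funds contribute at most 1
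each to (\ref{eq:split}). Every other fund contributes
$w_u^\alpha\sum_ic^u_ir_i^\alpha$, and the second set of equations
bounds the sum of these terms.
\end{IEEEproof}

Repeated use of the lemma will collect most of the money in a bounded
number of funds. To obtain a single winner we use the following
\emph{leader rule}. Fix $\psi\in[0,1]^k$ and put $w_t=\max_u\pi_t(u)$.
On day $t$ the richest fund, with ties broken in a fixed order, takes
the fraction
\[
\theta_i=w_{t-1}+w_{t-1}(1-w_{t-1})(\psi_i-\ip{\psi}{b_t})
\]
of the benchmark's holding of asset $i$. The other funds share the rest
in proportion to their capitals. This is feasible because
$0\le\theta_i\le1$ and $\ip{\theta}{b_t}=w_{t-1}$. The capital of the
leader changes by
\begin{equation}
w_{t-1}(1-w_{t-1})\ip{\psi}{\hat b_t-b_t}.\label{eq:step}
\end{equation}

\begin{lem}\label{lem:leader}
Let the prices have any distribution, stationary or not, under which
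$b_t$ satisfies (\ref{eq:fair}). Use the leader rule on days
$1,\dots,n$, starting from an $\F_0$-measurable $\pi_0$, and put
$V=\sum_{t=1}^n\ip{\psi}{\hat b_t-b_t}^2$. Let $K\ge1$, $0<\eta<1$,
$v>0$ and $\kappa=(\eta/K)^{1/(1-\alpha)}$. Then
\[
E\big[(1-w_n)\ind\{\Phi_0\le K\}\big]
\le2\eta+\frac{1}{\kappa^2\eta^2v}+P(V<v).
\]
\end{lem}
\begin{IEEEproof}
We distinguish three events.

By concavity $\Phi_t$ is a non-negative supermartingale, and
$\Phi_t\ge w_t^{\alpha-1}$. By the maximal inequality, the event that
$\Phi_0\le K$ and $w_t<\kappa$ for some $t\le n$ has probability at most
$\eta$.

The process $1-w_t$ is also a supermartingale. By optional stopping, the
event that $w_t>1-\eta$ for some $t\le n$ contributes at most $\eta$ to
$E[1-w_n]$.

If $\kappa\le w_t\le1-\eta$ for all $t\le n$, then (\ref{eq:step}) gives
$\sum_t\Vert\pi_t-\pi_{t-1}\Vert_2^2\ge\kappa^2\eta^2V$. This sum has
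mean at most 1, since martingale increments are orthogonal. Hence the
third event has probability at most $(\kappa^2\eta^2v)^{-1}+P(V<v)$.
\end{IEEEproof}

\section{Replicable races}

We construct the prices of the bets first and obtain the winners as
their limits. There is a fund for every sequence of winners of the races
that have started. When a new race starts, every fund is divided in the
proportions $p$.

\begin{defn}
A \emph{book} is a sequence of random probability measures $\mu_t$ on
$\UU^{(-\infty,t]}\times\{1,\dots,k\}$, where $\mu_t$ equals
$\mu_0\circ T^t$ with shifted coordinates, such that the measures
\[
\pi_t=\sum_ir_{t,i}\,\mu_t(\,\cdot\,,i)
\]
and $\mu_t$ satisfy the following conditions.
\begin{enumerate}
\item $\mu_t$ is $\F_{t-1}$-measurable and its second marginal is $b_t$.
\item The first marginal of $\mu_t$ is $\pi_{t-1}\times p$.
\end{enumerate}
\end{defn}

Here $\mu_t(C,i)$ is the amount that the funds in $C$ put on asset $i$.
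The product $\cdots\times p\times p\times b_t$ is a book, which we call
trivial. Extend $\pi_t$ to the measure
$\bar\pi_t=\pi_t\times p\times p\times\cdots$ on $\UU^{\mathbb{Z}}$. For
each cylinder $C$ the two conditions give
\begin{equation}
\bar\pi_t(C)=\bar\pi_{t-1}(C)\,\ip{c}{r_t}\label{eq:book}
\end{equation}
for a portfolio $c$ that vanishes where $b_t$ does. Thus $\bar\pi_t(C)$
is a martingale, and the \emph{error}
\[
e_m(\mu)=E\Big[1-\max_{a\in\UU}\bar\pi_m\{u_0=a\}\Big]
\]
is non-increasing in $m$. We say that two books \emph{agree to depth
$m$} at a price sequence if their measures for day 0 give the same
distribution to $(u_{-m}^0,i)$. By stationarity, their errors $e_m$
differ by at most the probability that they do not agree to depth $m$.

The next lemma is the main step. It keeps what a given book prescribes
for the most recent races and uses all the remaining freedom to decide
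the older ones.

\begin{lem}\label{lem:block}
Assume $0<H(p)\le\Gamma$. Let $\mu$ be a book, $\ell\ge1$ and
$0<\eps<1$. Let $n$ be a sufficiently large multiple of $\ell$ and put
$N=n+2\lceil\eps n\rceil$. For $1\le t\le N$ there are
$\F_{t-1}$-measurable distributions $\mu'_t$ on
$\UU^{\min(t,n)}\times\{1,\dots,k\}$ such that the following holds, with
$\pi'_t=\sum_ir_{t,i}\mu'_t(\,\cdot\,,i)$ and $\pi'_0=1$.
\begin{enumerate}
\item The second marginal of $\mu'_t$ is $b_t$. The first marginal is
$\pi'_{t-1}\times p$ for $t\le n$ and $\pi'_{t-1}$ for $t>n$.
\item If $j\ell<t\le(j+1)\ell\le n$, then $\mu'_t$ and $\mu_t$ give the
same distribution to $(u_{j\ell+1}^t,i)$.
\item $E[1-\max_u\pi'_N(u)]\le\eps$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We use three phases of lengths $n$, $n'$ and $n'$, where
$n'=\lceil\eps n\rceil$. The exponent $\alpha$ will be chosen close to
1, independently of $n$. Write $\Phi_t=\sum_u\pi'_t(u)^\alpha$.

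\emph{First phase.} Divide the days into periods of length $\ell$. Let
day $t$ belong to the period that starts on day $s$. For a word
$v=(v_s,\dots,v_t)$ let $c_t(\,\cdot\mid v)$ be the conditional
distribution of $i$ under $\mu_t$ given $u_s^t=v$. If the condition has
measure zero we take $b_t$. On day $t$ we divide each fund in the
proportions $p$. For each $v$ we then apply Lemma~\ref{lem:split} to the
group of funds with $u_s^t=v$, using $c=c_t(\,\cdot\mid v)$.

On the morning of day $s$ the groups have capitals $p(v_s)$, as in the
book $\mu$. Each group as a whole invests and is divided as in $\mu$. By
induction over the period, properties 1 and 2 hold for $t\le n$.

Let $\Phi_t(v)$ be the contribution of group $v$ to $\Phi_t$, where the
empty word stands for all the funds. By (\ref{eq:split}),
\[
\Phi_t(v)\le\Phi_{t-1}(v_s^{t-1})\,p(v_t)^\alpha
\sum_ic_t(i\mid v)r_{t,i}^\alpha+2k.
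\]
The factor multiplying $\Phi_{t-1}$ is at most
$r_t^*=\max_ir_{t,i}\ge1$. Iterating and summing over $v$ gives
\begin{equation}
\Phi_{(j+1)\ell}\le(\Lambda\circ T^{j\ell})\,\Phi_{j\ell}
+L\circ T^{j\ell},\label{eq:rec}
\end{equation}
where $L=2k\ell|\UU|^\ell\prod_{t=1}^\ell r_t^*$ and
\[
\Lambda=\sum_{v\in\UU^\ell}\prod_{t=1}^\ell
\Big(p(v_t)^\alpha\sum_ic_t(i\mid v_1^t)r_{t,i}^\alpha\Big).
\]

To estimate $\Lambda$, extend $P$ to a distribution $\tilde P$ under
which $(v_1^\ell,i_1^\ell)$ has, given the prices, the probabilities
\[
\prod_{t=1}^\ell p(v_t)\,c_t(i_t\mid v_1^t)\,r_{t,i_t}.
\]
They sum to 1, because the sum over $i_1^\ell$ is
$\pi_\ell\{u_1^\ell=v\}$. With
\[
Z=-\sum_{t=1}^\ell\log\big(p(v_t)\,r_{t,i_t}\big)
\]
we have $\Lambda=\tilde E[e^{(1-\alpha)Z}\mid X]$ and
$\tilde E[e^Z]\le|\UU|^\ell$. Moreover
$(\prod_tr_t^*)^{\alpha-1}\le\Lambda\le L$ and $E[r_t^*]\le k$, so
$\log\Lambda$ and $\log L$ are integrable.

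Using (\ref{eq:fair}) to integrate out the days after $t$, we find that
\[
\tilde P(v_1^t,i_t\mid\F_t)=\mu_t(v_1^t,i_t)\,r_{t,i_t}.
\]
It follows that $Z$ is integrable and that
\begin{equation}
\tilde E[Z\mid\F_0]=\ell H(p)-\sum_{t=1}^\ell E[\gamma_t\mid\F_0].
\label{eq:drift}
\end{equation}
Since $T$ is ergodic, the $T^\ell$-invariant $\sigma$-algebra is
generated by at most $\ell$ atoms. Each atom $G$ belongs to $\F_0$,
because it can be approximated by sets from some $\F_a$, and these can
be shifted back by multiples of $\ell$. Comparing the ergodic theorems
for $T$ and $T^\ell$ gives
$\sum_{t=1}^\ell E[\gamma_t\mid G]=\ell\Gamma$. By (\ref{eq:drift}),
\[
\lim_{\alpha\uparrow1}\frac{\log E[\Lambda\mid G]}{1-\alpha}
=\tilde E[Z\mid G]=\ell\big(H(p)-\Gamma\big)\le0.
\]
For $\alpha$ close to 1, Jensen's inequality therefore gives
$E[\log\Lambda\mid G]\le(1-\alpha)\ell\eps\Gamma/4$ for every atom. On
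$G$, the sum of the first $j$ values of $\log\Lambda$ in (\ref{eq:rec})
is $jE[\log\Lambda\mid G]+o(j)$, and $\log L\circ T^{j\ell}=o(j)$.
Solving the recursion yields
\begin{equation}
\limsup_{n\to\infty}\tfrac1n\log\Phi_n\le(1-\alpha)\frac{\eps\Gamma}{4}
\label{eq:backlog}
\end{equation}
along multiples of $\ell$.

\emph{Second phase.} The funds are no longer divided. We apply
Lemma~\ref{lem:split} to all of them together with $c=b_t$. Then
\begin{equation}
\Phi_t\le a_t\Phi_{t-1}+2k,\qquad a_t=\sum_ib_{t,i}r_{t,i}^\alpha.
\label{eq:flush}
\end{equation}
By Jensen's inequality $-\log a_t/(1-\alpha)$ lies between 0 and
$\gamma_t$, and it tends to $\gamma_t$ for $\alpha\uparrow1$. We fix
$\alpha$ so that (\ref{eq:backlog}) holds and
$E[\log a_t]\le-(1-\alpha)\Gamma/2$. With $q=n+n'$ we get
\[
\Phi_q\le\Phi_n\prod_{t=n+1}^{q}a_t
+2k\sum_{j=0}^\infty\ \prod_{t=q-j+1}^{q}a_t.
\]
The first term tends to zero by (\ref{eq:backlog}) and the ergodic
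theorem. The series is finite, and its distribution does not depend on
$n$. Hence the distributions of $\Phi_{n+n'}$ are tight.

\emph{Third phase.} Since $\Gamma>0$, there is a basis vector $\psi$
with $E[\ip{\psi}{\hat b_0-b_0}^2]>0$. We use the leader rule for $n'$
days. By the ergodic theorem the sum $V$ in Lemma~\ref{lem:leader} tends
to infinity in probability. Choose $K$ such that
$P(\Phi_{n+n'}>K)\le\eps/5$ for all $n$, then $\eta=\eps/5$, and then
$v$ such that $(\kappa^2\eta^2v)^{-1}\le\eps/5$. For large $n$ we have
$P(V<v)\le\eps/5$, and property 3 follows.
\end{IEEEproof}

\begin{lem}\label{lem:improve}
Assume $0<H(p)\le\Gamma$. For every book $\mu$, every $m\ge1$ and every
$\delta\in(0,1)$ there is a book $\tilde\mu$ that agrees with $\mu$ to
depth $m$ with probability at least $1-\delta$ and has
$e_N(\tilde\mu)\le\delta$ for some $N$.
\end{lem}
\begin{IEEEproof}
Put $\eps=\delta/5$ and take $\ell\ge m/\eps$. Apply
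Lemma~\ref{lem:block} with $n$ so large that $n/N\ge1-3\eps$, and put
$\zeta=1-\max_u\pi'_N(u)$.

The shift is aperiodic. Otherwise ergodicity would make the prices
periodic, so that $\hat b_t=b_t$ by (\ref{eq:fair}) and $\Gamma=0$.
Rokhlin's lemma \cite{Shields} therefore gives a set $B$ such that
$B,TB,\dots,T^{N-1}B$ are disjoint and $NP(B)>1-\eps$. We may assume
$B\in\F_0$. Indeed, approximate $B$ closely by a set $B'\in\F_a$, remove
from $B'$ the sets $T^jB'$ with $0<j<N$, and apply $T^a$. Each of the
disjoint sets $T^jB$, $0\le j<N$, then has the same properties. Since
$E[\zeta]\le\eps$, we can replace $B$ by one of them and obtain
$E[\zeta\ind_B]\le\eps/N$.

Whenever $T^\tau$ maps the price sequence into $B$, we call the days
$\tau+1,\dots,\tau+N$ a block, and we run the shifted construction of
Lemma~\ref{lem:block} on it. The blocks are disjoint, and it is known on
day $\tau$ that a block is about to start. Define $\tilde\mu_t$ as the
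product of the following measures.
\begin{itemize}
\item For each block that ended before day $t$, its final distribution
$\pi'_N$, on the coordinates of its first $n$ days.
\item The current measure $\mu'$ if day $t$ lies in a block, and
otherwise $b_t$ on the asset coordinate.
\item The distribution $p$ on each remaining coordinate.
\end{itemize}
Property 1 of Lemma~\ref{lem:block} shows that $\tilde\mu$ is a book.

Day 0 has any given position in a block with probability $P(B)$. By
property 2 the two books agree to depth $m$ if the days $-m,\dots,0$ lie
in a single period of a first phase. This has probability
$nP(B)(1-m/\ell)\ge1-5\eps$. A block containing day 0 is finished by day
$N$, so
\[
e_N(\tilde\mu)\le1-nP(B)+nE[\zeta\ind_B]\le5\eps.
\]
\end{IEEEproof}

\begin{thm}\label{thm:main}
Consider a stationary ergodic market with finitely many assets, no short
sales and gambling rate $\Gamma$. Let $p$ be a strictly positive
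probability vector on a finite set.
\begin{enumerate}
\item A replicable race with distribution $p$ exists if and only if
$H(p)\le\Gamma$.
\item Assume $\Gamma>0$. A replicable race with distribution $p$ that
represents the benchmark exists if and only if $H(p)=\Gamma$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Both conditions are necessary by Proposition~\ref{prop:converse}. The
case $H(p)=0$ is trivial, so assume $0<H(p)\le\Gamma$.

Let $\mu^{(0)}$ be the trivial book and let $m_1=1$. By
Lemma~\ref{lem:improve} we can choose successively a book $\mu^{(j)}$
and an integer $m_{j+1}>m_j$ such that $\mu^{(j)}$ agrees with
$\mu^{(j-1)}$ to depth $m_j$ with probability at least $1-2^{-j}$, and
$e_{m_{j+1}}(\mu^{(j)})\le2^{-j}$. By the Borel--Cantelli lemma every
finite dimensional marginal of $\mu_t^{(j)}$ is eventually constant in
$j$. The limits are consistent and define random measures $\mu_t$. These
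form a book, since the conditions on a book can be checked on finite
dimensional marginals. Furthermore
\[
e_{m_{j+1}}(\mu)\le2^{-j}+\sum_{j'>j}2^{-j'}\longrightarrow0.
\]
Hence the limit of the martingale $(\bar\pi_t\{u_0=a\})_{a\in\UU}$ is a
point mass. Let $U_0$ be its position and put $U_t=U_0\circ T^t$. For
every cylinder $C$ the bounded martingale $\bar\pi_t(C)$ then converges
to $\ind\{U\in C\}$, so
\begin{equation}
P(U\in C\mid\F_t)=\bar\pi_t(C).\label{eq:posterior}
\end{equation}
Under $\bar\pi_{t-1}$ the coordinate $u_t$ has distribution $p$ and is
independent of the earlier coordinates. Therefore $U$ is a race, and by
(\ref{eq:book}) it is replicable.

Now assume $H(p)=\Gamma$. Put $\nu=\pi_{-1}\times p$, and let
$c(i\mid u)$ be the density of $\mu_0(\,\cdot\,,i)$ with respect to
$\nu$. As a limit of ratios over cylinders it can be chosen jointly
measurable in $u$ and the prices before day 0. The density of $\pi_0$
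with respect to $\nu$ is $\rho(u)=\sum_ic(i\mid u)r_{0,i}$. By
Proposition~\ref{prop:converse} and (\ref{eq:posterior}),
\begin{align*}
H(p)&=E\int\varphi(\rho(u))\,\mathrm{d}\nu(u)\\
&\le E\int\sum_ic(i\mid u)\varphi(r_{0,i})\,\mathrm{d}\nu(u)=\Gamma.
\end{align*}
Equality holds and $\varphi$ is strictly convex, so for $\nu$-almost all
$u$,
\begin{equation}
c(i\mid u)>0\quad\Longrightarrow\quad r_{0,i}=\rho(u).\label{eq:pure}
\end{equation}
The sequence $U_1,U_2,\dots$ has a non-atomic distribution and is
independent of $(X_s,U_s)_{s\le0}$. Use it as a source of randomness to
draw $A_0$ from $c(\,\cdot\mid U_{-\infty}^0)$. Then $A_0$ is measurable
with respect to $\F_{-1}\vee\sigma(U)$, and by (\ref{eq:pure})
\[
P(A_0=i\mid\F_0)=\int c(i\mid u)\rho(u)\,\mathrm{d}\nu(u)
=b_{0,i}r_{0,i}.
\]
Thus $A_t=A_0\circ T^t$ satisfies (\ref{eq:represent}).
\end{IEEEproof}

\begin{cor}
Let $H(p)\le\Gamma$ and let $U$ be a replicable race with distribution
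$p$. For a strictly positive distribution $q$ on $\UU^n$ let $P_q$ have
density $q(U_1^n)/p^n(U_1^n)$ with respect to $P$. For any two such
distributions,
\[
\sum_{t=1}^\infty R_t(P_q,P_{q'})=D(q\Vert q').
\]
\end{cor}
\begin{IEEEproof}
The two measures coincide on $\F_0$. By Proposition~\ref{prop:equiv} the
partial sums are the divergences on $\F_t$, and these increase to
$D(P_q\Vert P_{q'})=D(q\Vert q')$.
\end{IEEEproof}

\begin{example}
In Example~\ref{ex:double} no strategy can ever lose all its money, so
there is no gambling asset over any finite number of days. Yet for every
$p$ with $H(p)=\log2-H(\frac13,\frac23)$ there is a race with
distribution $p$ on which every bet can be replicated. On each day the
safe asset and the stock are bets on two complementary sets of outcomes
of this race.
\end{example}

\begin{rem}
Applied to Example~\ref{ex:kelly}, Theorem~\ref{thm:main} says that a
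stationary ergodic process on a finite alphabet has an i.i.d.\ factor
with distribution $p$ whenever $H(p)$ does not exceed its entropy rate.
This is Sinai's theorem \cite{Sinai} for such processes. It was not used
in the proof.
\end{rem}

\begin{cor}\label{cor:channel}
Let $W$ be a channel with finite alphabets and capacity $C>0$, and let
$H(p)=C$. There is a stationary process $(U_t,A_t,Y_t)$ of source
letters, inputs and outputs with the following properties.
\begin{itemize}
\item $U_t$ has distribution $p$ and is independent of the past of the
process.
\item $A_t$ is a fixed function of $U_{-\infty}^t$ and
$Y_{-\infty}^{t-1}$.
\item Given $U$ and $Y_{-\infty}^{t-1}$, the output $Y_t$ has
distribution $W(\,\cdot\mid A_t)$.
\item $U$ is almost surely a stationary function of $Y$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
We may assume that the rows of $W$ are distinct, that capacity is
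achieved by a strictly positive input distribution $b$, and that every
output can occur. Let $Y_t$ be i.i.d.\ with distribution $bW$. Put
$X_{t,i}=s(Y_t)W(Y_t\mid i)$, where the factors $s(y)>0$ are chosen so
that $X_t$ determines $Y_t$. Then $b$ is log-optimal and
$r_{t,i}=W(Y_t\mid i)/(bW)(Y_t)$. For any log-optimal portfolio the
conditional mean of its divergence is a mutual information across $W$.
Hence $\Gamma=C$, and $b$ can serve as benchmark.

Take the race constructed in the proof of Theorem~\ref{thm:main}. Since
$Y_0$ is independent of $\F_{-1}$ and the rows are distinct,
(\ref{eq:pure}) forces $c(\,\cdot\mid u)$ to be a point mass. Thus $A_0$
needs no extra randomness. By Bayes' formula the distribution of $Y_0$
given $U$ and $\F_{-1}$ has density $\rho(U_{-\infty}^0)=r_{0,A_0}$ with
respect to $bW$, so it is $W(\,\cdot\mid A_0)$. The other statements
follow from Definition~\ref{def:race}.
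\end{IEEEproof}

\section{Races without probabilities}\label{sec:free}

We now drop the distribution $P$ and assume only that the price relative
vectors belong to a finite set $\XX$. Let $\QQ$ be the set of functions
$Q\ge0$ on $\XX$ with $\sum_xQ(x)x_i=1$ for all $i$, and assume that
$\QQ$ is not empty. Each $Q\in\QQ$ is a system of prices for the ideal
gambling assets of \cite{H2016}. At these prices asset $i$ is the
portfolio
\[
W_Q(x\mid i)=Q(x)\,x_i
\]
of gambling assets. We regard $W_Q$ as a channel, with capacity
$C(W_Q)$.

\begin{defn}
Let $M(n,\eps)$ be the largest $M$ for which there are $M$ trading
strategies with initial capital $1/M$ each, and one with initial capital
$\eps$, whose capitals $S^1,\dots,S^M$ and $S^0$ after $n$ days satisfy
\begin{equation}
\sum_{m=1}^MS^m-\max_{1\le m\le M}S^m\le S^0\label{eq:insure}
\end{equation}
on every path in $\XX^n$.
\end{defn}

In an exact race the losers are left with nothing. Condition
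(\ref{eq:insure}) says that what they are left with can be covered at
the price $\eps$.

\begin{thm}
Let $\XX$ be finite and $\QQ$ non-empty. For $0<\eps<1$,
\[
\lim_{n\to\infty}\frac1n\log M(n,\eps)=\min_{Q\in\QQ}C(W_Q).
\]
\end{thm}
\begin{IEEEproof}
Call the minimum $C$. The upper bound is the classical strong converse
with feedback \cite{Wolfowitz}, which we recall in the present notation.
Let $Q$ attain the minimum, and let $q$ be the capacity achieving output
distribution, so that $D(cW_Q\Vert q)\le C$ for every input distribution
$c$. Each $P_m=MS^mQ^n$ is a distribution on $\XX^n$ whose conditional
distributions have the form $cW_Q$. Summing (\ref{eq:insure}) against
$Q^n$ gives
\[
\sum_{x\in\XX^n}\max_mP_m(x)\ge M(1-\eps).
\]
Under $P_m$ the increments of $\log(P_m/q^n)$ have conditional mean at
most $C$ and uniformly bounded conditional variance. By Chebyshev's
inequality there is a constant $K$ such that
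$P_m>e^{nC+K\sqrt n}q^n$ has $P_m$-probability at most $(1-\eps)/2$.
Hence $M(1-\eps)/2\le e^{nC+K\sqrt n}$.

For the lower bound we may assume $C>0$. Let $0<R<C$. The mutual
information
\[
I(b,W_Q)=\sum_xQ(x)\ip{b}{x}\,D(\hat b(x)\Vert b),
\]
where $\hat b_i(x)=b_ix_i/\ip{b}{x}$, is continuous, concave in $b$ and
linear in $Q$. By the minimax theorem there is a strictly positive $b$
with $I(b,W_Q)>R$ for all $Q\in\QQ$. We use this constant portfolio as
benchmark.

Let $\bar\QQ$ be the polytope of all $Q\ge0$ with $\sum_xQ(x)x_i\le1$
for all $i$, and put $a(x)=\sum_ib_i(x_i/\ip{b}{x})^\alpha$. For
$\alpha$ close to 1 and all $Q\in\bar\QQ$,
\begin{equation}
\sum_xQ(x)\ip{b}{x}\,a(x)\le\beta:=e^{-(1-\alpha)R}.\label{eq:contract}
\end{equation}
It is enough to check this at the finitely many vertices. At a vertex in
$\QQ$ the left side has value 1 and derivative $I(b,W_Q)>R$ at
$\alpha=1$. At any other vertex its value at $\alpha=1$ is less than 1.

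Start $M=\lfloor e^{nR}\rfloor$ equal funds. Use Lemma~\ref{lem:split}
with $c=b$ for $n$ days and then the leader rule for $n'$ days, where
$\psi$ and $n'$ are chosen below. By linear programming duality, the
least capital needed to cover a payment $g(x)\ge0$ one day later is
$\max_{Q\in\bar\QQ}\sum_xQ(x)g(x)$. By backward induction, the least
capital needed for $S^0$ is the largest value obtained by summing the
left side of (\ref{eq:insure}) against a product $\prod_tQ_t(x_t)$,
where $Q_t\in\bar\QQ$ may depend on the past.

Fix such a sequence $Q_t$. Add $k$ new outcomes with price relative
vectors $e_i$ and weights $Q_t(e_i)=1-\sum_{x\in\XX}Q_t(x)x_i$. Then
$Q_t(x)\ip{b}{x}$ are the transition probabilities of a process that
satisfies (\ref{eq:fair}). Let $G_t$ be the event that no new outcome
has occurred by day $t$. The sum to be estimated is at most
$E[(1-w_{n+n'})\ind_{G_n}]$. From (\ref{eq:flush}) and
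(\ref{eq:contract}) we get
\[
E[\Phi_t\ind_{G_t}]\le\beta E[\Phi_{t-1}\ind_{G_{t-1}}]+2k.
\]
Since $\Phi_0=M^{1-\alpha}\le\beta^{-n}$, it follows that
$E[\Phi_n\ind_{G_n}]\le K_0:=1+2k/(1-\beta)$.

No $x\in\XX$ has all its coordinates equal, because a $Q\in\QQ$
concentrated on such a vector would give $C=0$. Hence $\hat b(x)\ne b$
for all old and new outcomes. For a generic $\psi$ there is therefore a
$\sigma>0$ with $|\ip{\psi}{\hat b(x)-b}|\ge\sigma$ for all of them.
Lemma~\ref{lem:leader} with $v=\sigma^2n'$ gives
\[
E[(1-w_{n+n'})\ind_{G_n}]
\le\frac{K_0}{K}+2\eta+\frac{1}{\kappa^2\eta^2\sigma^2n'}.
\]
This is at most $\eps$ for suitable $K$, $\eta$ and $n'$ that depend
neither on $n$ nor on the $Q_t$. Thus
$M(n+n',\eps)\ge\lfloor e^{nR}\rfloor$ for all $n$.
\end{IEEEproof}

\section{CONCLUSION}

Over a single day, portfolio regret and information divergence agree on
all distributions only for horse races. With unlimited time, a
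stationary ergodic market with finitely many assets contains horse races
of every entropy up to its gambling rate, and on these races the two
quantities agree exactly. When the rate is positive and fully used, the
assets of the log-optimal portfolio are themselves bets on the race. The
gambling assets behind these stocks are then no longer ideal, since
anyone who trades the stocks can manufacture them.

What distinguishes a stock market from Kelly's model is the delay. In
his model each race is decided on the day it starts. In general the
races overlap and are decided only in the limit. Our construction gives
no useful bound on how fast this happens, and the best possible speed
remains to be found.

\end{document}
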